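\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ty}{\mathbb{T}}
\newcommand{\ISA}{\sqsubseteq}
\newcommand{\ELHi}{\mathcal{ELH}i}
\newcommand{\TL}{\mathsf{TL}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\Both}{\mathrm{And}}

\begin{document}
\title{Rewriting Ontology-Mediated Graph Queries under Trail Semantics: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Rewriting Graph Queries under Trail Semantics}
\institute{}
\maketitle

\begin{abstract}
Ontology-mediated queries over graph data are defined in terms of \emph{walks},
which may traverse an edge repeatedly. Cypher by default matches \emph{trails},
which may not. We determine when a rewriting can make up for this mismatch.
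For atomic queries and one-way regular path queries, mediated by $\mathcal{ELH}$
ontologies with unqualified inverse roles, we prove a dichotomy. Either the query
has a positive rewriting built from nested trail patterns, or it cannot be
expressed in first-order logic over trails, even with arbitrary
isomorphism-invariant predicates on the matched trails. Which case holds is
decidable in exponential time. The lower bound is unconditional. It applies to an
ontology with three axioms and to the plain path query $(aab)^*$. Without an
ontology, a one-way regular path query is expressible exactly when a witnessing
walk can always be assembled from a bounded number of trails.
\end{abstract}

\section{Introduction}

In ontology-mediated query answering, a query is evaluated over everything that
follows from the data and an ontology. The usual method is to compile the ontology
into the query and pass the resulting \emph{rewriting} to an ordinary database
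system~\cite{dllite}. Graph databases are attractive targets, because their
navigational features can absorb recursive axioms such as $\exists r.A\ISA A$.
L\"ohnert, Augsten, Okulmus and Ortiz~\cite{source} use this to rewrite queries
under the description logic $\ELHi^{\mathit{ql}}$ into unions of conjunctive
two-way regular path queries, which they run as Cypher queries in Neo4j.

The last step changes the semantics. Their rewritings are correct when paths are
\emph{walks}, but Cypher matches \emph{trails}, in which no edge is
repeated~\cite{cypher}. L\"ohnert et al.\ point this out, check by hand that their
benchmark queries are unaffected, and ask for conditions under which the two
semantics agree. A rewriting on which they disagree might still be repairable,
since the target language offers joins, negation and nested subqueries. The
underlying question is therefore: \emph{which ontology-mediated queries have any
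correct rewriting under trail semantics?}

Later work on graph query rewriting assumes walks, which the GQL
standard~\cite{gql} offers alongside trails. This includes rewritings into nested
path queries for DL-Lite~\cite{loehnert26} and for a stratified fragment of
$\mathcal{ELI}$~\cite{arpasi}, and a sufficient condition for
Horn-$\mathcal{ALCHI}$~\cite{carral}. The closest complete classification is that
of Lutz and Sabellek~\cite{lutz}: a conjunctive query mediated by an
$\mathcal{EL}$ ontology is rewritable into linear Datalog or is \textsc{PTime}-hard.
Complexity does not settle our question, because trail patterns can be
\textsc{NP}-hard to evaluate. Research on trails and simple paths has classified
this evaluation problem~\cite{bagan,martens} and studied
containment~\cite{figueira}. It is also known that the original Cypher patterns
cannot express $(aa)^*$~\cite{gheerbrant}. That limit comes from the syntax of the
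patterns, whereas ours holds for all regular expressions.

We answer the question for $\ELHi$, the logic obtained from
$\ELHi^{\mathit{ql}}$ by lifting its restriction on conjunction. It contains
$\mathcal{ELH}$ with domain and range axioms. We contribute the following.

\smallskip\noindent
\textbullet~We identify a finite obstruction, called a \emph{trap}. Whether an
atomic query under an $\ELHi$ ontology has a trap is decidable in exponential time.

\noindent
\textbullet~If there is no trap, we construct a positive rewriting from nested
patterns that is correct under both trail and walk semantics.

\noindent
\textbullet~If there is a trap, we prove that no rewriting exists in first-order
logic over trails. This happens already for three $\ELHi^{\mathit{ql}}$ axioms.
So no translation into such trail queries is correct for all of
$\ELHi^{\mathit{ql}}$.

\noindent
\textbullet~We extend the dichotomy to one-way regular path queries. This also
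classifies these queries without any ontology. For example, $(ab)^*$ and $(aa)^*$
can be expressed with trails, and $(aab)^*$ cannot.

\smallskip\noindent
Section~\ref{sec:prelim} fixes the languages. Section~\ref{sec:reasoning} defines
traps and states the dichotomy. Its two halves are developed in
Sections~\ref{sec:upper} and~\ref{sec:lower}, and Section~\ref{sec:nav} treats
path queries. Complete proofs are given in the appendix.

\section{Preliminaries}\label{sec:prelim}

\textbf{Ontology language.}
An \emph{$\ELHi$ TBox} $\T$ is a finite set of axioms of the forms
\begin{align*}
&A_1\sqcap\dots\sqcap A_n\ISA B, && \exists r.A\ISA B, && A\ISA\exists r.B,\\
&r\ISA s, && \exists r^-.\top\ISA B, && A\ISA\exists r^-.\top,
\end{align*}
where $A,A_i,B$ are concept names or $\top$, and $r,s$ are role names. We write
$\ISA^*$ for the reflexive transitive closure of the role inclusions. The semantics
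is the usual one.

\medskip\noindent\textbf{Data model.}
A \emph{signature} $\Sigma$ is a finite set of concept and role names. A
\emph{$\Sigma$-ABox} is a finite set of nodes with assertions $A(u)$ and edges
$r(u,v)$, where $A,r\in\Sigma$. A \emph{walk} may traverse edges in either
direction, and it is \emph{directed} if it traverses all of them forwards. A
\emph{trail} is a walk that uses no edge twice. Nodes count as trails of length
zero.

\medskip\noindent\textbf{Query languages.}
An \emph{ontology-mediated query} (OMQ) is a triple $Q=(\T,\Sigma,q)$. Its answers
over a $\Sigma$-ABox $\A$ are the certain answers to $q$ over $(\T,\A)$. Here $q$
is an \emph{atomic query} $A(x)$ or a \emph{one-way regular path query} (RPQ)
$\pi(x,y)$, where $\pi$ is a regular expression over role names and concept tests
that is matched by directed walks. A \emph{rewriting} of $Q$ is a query that
returns the same answers when evaluated directly over each $\Sigma$-ABox.

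We use a weak target language for the positive result and a strong one for the
negative result.

\begin{definition}[Nested patterns]
\emph{Node tests} follow the grammar
\[\varphi::=\top\mid\bot\mid A\mid\varphi\wedge\varphi\mid\varphi\vee\varphi
\mid\langle\pi\rangle,\]
where a \emph{nested pattern} $\pi$ is a regular expression over roles $r,r^-$
and node tests. Under \emph{trail semantics}, $\pi(u,v)$ holds if some trail from
$u$ to $v$ matches $\pi$, and $\langle\pi\rangle$ holds at $u$ if $\pi(u,v)$ holds
for some $v$. Different patterns, including nested ones, are matched
independently. \emph{Walk semantics} uses walks instead.
\end{definition}

\begin{definition}[Trail logic]
$\TL$ is first-order logic with variables for trails and for natural numbers. An
atomic formula may be \emph{any} relation $R(p_1,\dots,p_m,\vec n)$ whose truth
depends only on the numbers $\vec n$ and on the isomorphism type of the sub-ABox
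induced by the nodes of $p_1,\dots,p_m$, with these trails distinguished.
\end{definition}

Nested patterns under trail semantics are definable in $\TL$. One quantifies a
trail and a number coding a run of an automaton on it, and requires each test in
the run to hold at its position. The logic also covers negation, correlated
subqueries, simple paths, shortest trails, edge-disjointness between patterns, and
computations on the lengths and labels of matched trails. It has no aggregation
and no access to node identifiers beyond equality.

\section{Reasoning in $\ELHi$}\label{sec:reasoning}

Until Section~\ref{sec:nav} we fix an OMQ $Q=(\T,\Sigma,A_0(x))$. For a set $S$ of
concept names occurring in $Q$, let $\cl(S)$ consist of the concept names of $Q$
that subsume the conjunction of $S$ under $\T$. For closed sets $t,t'$ and
$r\in\Sigma$, put $t\sqcup t'=\cl(t\cup t')$ and
\begin{align*}
\rho_r&=\cl\{B\mid r\ISA^* s,\ \exists s^-.\top\ISA B\in\T\},\\
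r(t)&=\cl\{B\mid r\ISA^* s,\ \exists s.A\ISA B\in\T,\
A\in(t\sqcup\rho_r)\cup\{\top\}\}.
\end{align*}
Thus an $r$-edge contributes $\rho_r$ to its target. If the target satisfies $t$,
the edge contributes $r(t)$ to its source.

\begin{definition}[Types]
Consider the sets generated from $\cl(\emptyset)$, $\cl\{A\}$ and $\rho_r$, for
$A,r\in\Sigma$, by $\sqcup$ and the maps $r$. Such a set is \emph{accepting} if it
contains $A_0$. A \emph{context} is a composition of maps $r$ and maps
$t\mapsto t\sqcup s$ with $s$ a generated set. Two generated sets are equivalent
if the same contexts send them to accepting sets. A \emph{type} is an equivalence
class, and $\Ty$ is the set of types.
\end{definition}

The equivalence is a congruence. Hence $\Ty$ is a finite join-semilattice with a
least element and monotone maps $r$, and the accepting types form an upward closed
set. If $t<t'$, then some context makes $t'$ accepting but not $t$. The
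\emph{height} $|t|$ is the length of a longest chain ending in $t$.

\begin{definition}[Typed graph]
A \emph{typed graph} has finitely many nodes, edges $r(u,v)$ with $r\in\Sigma$,
and labels $\lambda(u)\in\Ty$ with $\lambda(v)\ge\rho_r$ for every edge $r(u,v)$.
A labelling $D$ is \emph{closed} if $D(u)\ge r(D(v))$ for every edge $r(u,v)$.
The \emph{closure} $\tau$ is the least closed labelling above $\lambda$, and
$\tau(u)$ is the \emph{value} of $u$.
\end{definition}

We view an ABox as a typed graph. The label of $u$ is the join of $\cl\{A\}$ over
its assertions $A(u)$ and of $\rho_r$ over its incoming $r$-edges.

\begin{lemma}\label{lem:types}
A node of a $\Sigma$-ABox is an answer to $Q$ iff its value is accepting.
Conversely, every typed graph becomes a $\Sigma$-ABox with the same values when we
attach to each node a tree-shaped ABox that depends only on its label.
\end{lemma}

A \emph{circuit} is a typed graph with distinct \emph{ports}. These are
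\emph{inputs}, which have no outgoing edges, and \emph{outputs}, which have no
incoming edges. Each output computes a monotone function: join the arguments to
the labels of the inputs and read off its value. Information flows against the
edges. Identifying an output of one circuit with an input of another, and joining
their labels, composes the functions. A directed walk $w$, copied out as a path,
is a circuit whose input is its last node. We write $w(t)$ for its function.

\begin{definition}[Trap]\label{def:trap}
A \emph{neck} of a circuit is an edge that is the only edge leaving its source,
and whose deletion separates the inputs from the outputs in the underlying
undirected graph. A \emph{trap} for $Q$ consists of types $\zero<\one$ and a
circuit with a neck, two inputs, and one or two outputs. All ports are labelled
$\zero$. The first output computes a function $X_1$ with
\[X_1(\zero,\zero)=X_1(\zero,\one)=\zero,\qquad X_1(\one,\one)=\one,\]
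and one of the following holds.
\begin{itemize}
\item[] \emph{Conjunction:} $X_1(\one,\zero)=\zero$.
\item[] \emph{Crossing:} a second output computes $X_2$ with
$X_2(\zero,\zero)=\zero$ and $X_2(\zero,\one)=X_2(\one,\one)=\one$.
\end{itemize}
\end{definition}

Conjunction traps are a variant of the gadgets with which Lutz and Sabellek prove
\textsc{PTime}-hardness~\cite{lutz}. Crossing traps are specific to trails. In
them, two signals share an edge, and the second cannot stand in for the first.

\begin{example}\label{ex:aab}
Let $\T=\{\exists a.A_1\ISA A_0,\ \exists a.A_2\ISA A_1,\ \exists b.A_0\ISA A_2\}$
and $\Sigma=\{a,b,A_0\}$. This is an $\ELHi^{\mathit{ql}}$ TBox, and
$\langle(aab)^*A_0\rangle$ is a rewriting of $A_0(x)$ under walk semantics. Take
$\zero=\emptyset$, $\one=\{A_0\}$, a neck $a(u,v)$, and four paths with fresh
inner nodes:
\[
\mathit{out}_1\xrightarrow{aab}u,\qquad \mathit{out}_2\xrightarrow{a}u,\qquad
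v\xrightarrow{ab}\mathit{in}_1,\qquad v\xrightarrow{b}\mathit{in}_2 .
\]
On $\{\zero,\one\}$ we get $X_1(s,t)=s$ and $X_2(s,t)=t$. This is a crossing trap.
\end{example}

\begin{proposition}\label{prop:decide}
Whether $Q$ has a trap is decidable in exponential time.
\end{proposition}

\begin{theorem}[Dichotomy]\label{thm:main}
For an OMQ $Q$ with an $\ELHi$ TBox and an atomic query, the following are
equivalent:
\begin{enumerate}
\item $Q$ has a rewriting in $\TL$;
\item some node test is a rewriting of $Q$ under both trail and walk semantics;
\item $Q$ has no trap.
\end{enumerate}
These conditions are decidable in exponential time. If they hold, the node test
can be computed.
\end{theorem}

Clearly (2) implies (1). The other implications are Theorems~\ref{thm:upper}
and~\ref{thm:lower}.

\section{Rewriting Atomic Queries}\label{sec:upper}

We approximate the closure in rounds. Each round propagates information along
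directed trails and may use the results of the previous round at every node. This
is a trail version of the layered programs of Carvalho, Dalmau and
Krokhin~\cite{cdk}.

\begin{definition}[Trail rounds]
In a typed graph, let $P^0=\lambda$, and let $P^{k+1}(u_0)$ be the join of
\[P^k(u_0)\sqcup r_1\bigl(P^k(u_1)\sqcup\dots\sqcup r_n(P^k(u_n))\cdots\bigr)\]
over all directed trails $u_0r_1u_1\dots r_nu_n$ with $n\ge0$.
\end{definition}

We have $P^k\le P^{k+1}\le\tau$, and $P^k=P^{k+1}$ implies $P^k=\tau$.

\begin{lemma}\label{lem:define}
For all $k$ and $t\in\Ty$ one can compute a node test $\varphi_{k,t}$ with the
following properties over $\Sigma$-ABoxes. Under trail semantics, it holds at $u$
iff $t\le P^k(u)$. Under walk semantics, it holds at $u$ only if $t\le\tau(u)$.
\end{lemma}

It remains to bound the number of rounds. We first bound the branching of
derivations, in the spirit of the pathwidth bound in~\cite{lutz}. Trees are
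directed away from the root. A tree has \emph{rank} at most $i+1$ if it has a path
from the root such that all subtrees hanging off this path have rank at most $i$.
No tree has rank $0$. Let $\kappa=|\Ty|\cdot2^{|\Ty|}$.

\begin{lemma}\label{lem:rank}
If $Q$ has no trap, then every typed tree can be pruned to a tree of rank at most
$\kappa$ with the same root value.
\end{lemma}

Next we isolate the situation in which a graph passes on a signal although none of
its trails does.

\begin{definition}[Detour]
A \emph{detour} consists of types $d<c$ and a circuit $H$ with closed labels, one
input and one output. Both ports are labelled $d$ and have exactly one incident
edge. Moreover $H(c)=c$, whereas $w(c)=d$ for every directed trail $w$ from the
output to the input.
\end{definition}

\begin{lemma}\label{lem:detour}
If there is a detour, then $Q$ has a trap.
\end{lemma}

The main step extracts a detour from any graph on which the rounds converge
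slowly. It is an induction on the range of heights that occur.

\begin{lemma}\label{lem:rounds}
Suppose that $Q$ has no trap. For every $g$ one can compute a number $N_g$ such
that, for every typed graph and every $\ell$, the following holds. If
$|\lambda(u)|\ge\ell$ and $|P^{N_g+1}(u)|\le\ell+g$ for all nodes $u$, then
$P^{N_g}=\tau$.
\end{lemma}

The proof uses the induction hypothesis twice. Deleting the nodes that have
reached the maximal height gives a closed labelling after few rounds. Any stretch
of a derivation whose nodes have all risen above this labelling is then completed
after few more rounds. A slow derivation must therefore repeatedly meet a node
that no trail has been able to raise. Two similar nodes of this kind delimit a
detour.

\begin{theorem}\label{thm:upper}
Suppose that $Q$ has no trap, and let $N=N_{|\Ty|}$. Then $P^N=\tau$ in every
typed graph, and $\bigvee_{t\text{ accepting}}\varphi_{N,t}$ is a rewriting of $Q$
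under both trail and walk semantics.
\end{theorem}

\section{Limits of Rewriting}\label{sec:lower}

\begin{theorem}\label{thm:lower}
If $Q$ has a trap, then $Q$ has no rewriting in $\TL$.
\end{theorem}

From a trap we build ABoxes on which $Q$ evaluates Boolean formulas. To evaluate a
conjunction, a derivation has to visit two subgraphs. A trail that passes through
can visit only one of them, because visiting both would repeat a neck. Each
quantified trail then inspects so little of the formula that a symmetry can hide
the difference between a true formula and a false one. Arguments of this kind go
back to Immerman's lower bound for alternating reachability~\cite{immerman}, and
they are familiar from chain logic on trees~\cite{bojanczyk}. Crossings make them
applicable to queries that contain no conjunction at all.

\begin{corollary}
The OMQ of Example~\ref{ex:aab} has no rewriting in $\TL$.
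\end{corollary}

\section{Rewriting Navigational Queries}\label{sec:nav}

An RPQ becomes an atomic query once its target nodes are marked and its automaton
is added to the TBox, as in~\cite{bienvenu}. This transfers the dichotomy.

\begin{theorem}\label{thm:rpq}
Let $Q$ be an OMQ with an $\ELHi$ TBox and a one-way RPQ. Either $Q$ has no
rewriting in $\TL$, or one can compute a finite union of queries
\[\exists z_1\dots z_{k-1}\ \pi_1(x,z_1)\wedge\pi_2(z_1,z_2)\wedge\dots\wedge
\pi_k(z_{k-1},y),\]
with nested patterns $\pi_i$, that is a rewriting under both trail and walk
semantics. Which case holds is decidable in exponential time.
\end{theorem}

\begin{corollary}\label{cor:rpq}
A one-way RPQ $\pi$ is definable in $\TL$ iff there is a number $k$ with the
following property. In every ABox, any two nodes joined by a directed walk
matching $\pi$ are joined by one that is a concatenation of at most $k$ trails.
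\end{corollary}

\begin{example}
For $(ab)^*$ one trail suffices, since a shortest matching walk repeats no edge.
For $(aa)^*$ three suffice. If an even walk contains no odd cycle, erasing its
cycles leaves an even path. Otherwise, follow a simple path to an odd simple
cycle, go round the cycle if the parity requires it, and follow a simple path to
the target. The query $(aab)^*$ is not definable in $\TL$, because a definition
would yield a rewriting of the OMQ in Example~\ref{ex:aab}.
\end{example}

\section{Conclusion and Future Work}

For atomic queries and one-way RPQs under $\ELHi$ ontologies, traps are the only
obstacle to rewriting into first-order logic over trails. When there is none,
positive nested patterns suffice, and the engine may use walks or trails. When
there is one, the engine needs something more, such as walk semantics.

Our classification does not cover qualified inverse roles, two-way input queries
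or conjunctive input queries. With qualified inverses, information flows both ways
along an edge, and circuits no longer compose as functions. We also leave open the
exact complexity of detecting traps. Finally, our bound on the nesting depth is
very large, and an implementation would need a better one.

\appendix

\section{Proofs for Section~\ref{sec:reasoning}}

\subsubsection*{Proof of Lemma~\ref{lem:types}.}
The closure is reached by finitely many applications of $\sqcup$ and the maps $r$,
so it commutes with passing to equivalence classes. We may therefore work with
closed sets of concept names.

Every name in $\tau(u)$ is entailed at $u$. Conversely, $\T$ is Horn, so for each
$u$ it has a model with an element that satisfies exactly the names in $\tau(u)$.
Take the disjoint union of these models, identify each chosen element with its
node $u$, and add the ABox edges to their roles and all super-roles. The new edges
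could only violate axioms $\exists s.A\ISA B$ and $\exists s^-.\top\ISA B$, and
these hold by the definition of $\tau$. We obtain a model in which each $u$
satisfies exactly $\tau(u)$.

For the second statement, realize each generated set at the root of an ABox by
following its generation. Use an assertion for $\cl\{A\}$, an $r$-edge from a
fresh node to the root for $\rho_r$, identification of roots for $\sqcup$, and a
new root with an $r$-edge to the old one for $r(\cdot)$. Attaching this ABox to a
node has the same effect on the original nodes as joining the set to its label.
The contributions $\rho_r$ of the original edges are already below the labels.
\qed

\subsubsection*{Proof of Proposition~\ref{prop:decide}.}
There are exponentially many sets of concept names, and subsumption is decidable
in exponential time. So $\Ty$ and its operations can be computed in exponential
time, using automaton minimization for the equivalence. The rest takes time
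polynomial in $|\Ty|$ and $|\Sigma|$.

Fix $\zero<\one$. The \emph{behaviour} of a node is the map
$\{\zero,\one\}^2\to\Ty$ that gives its value for each pair of arguments. For a
set $S$ of behaviours, let $\Gen(S)$ be the least set of behaviours that
\begin{itemize}
\item contains the constants, and $r(s)$ for all $s\in S$ and $r$ with
$\rho_r\le s(\zero,\zero)$;
\item is closed under pointwise $\sqcup$ and under all maps $r$.
\end{itemize}
Suppose each $s\in S$ is carried by a designated node with label $s(\zero,\zero)$
and no outgoing edges. In any typed graph containing these nodes, the behaviour of
every other node is in $\Gen(S)$, by induction on the computation of the closure.
Conversely, each member of $\Gen(S)$ is realized at a node without incoming edges.
To see this, follow its generation and share only the designated nodes. Before
applying $r$ to any other node, join $\rho_r$ to its label, which is harmless
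because $r(t)=r(t\sqcup\rho_r)$.

In a trap, the neck $r(u,v)$ points from the side of the outputs to the side of
the inputs. The node $v$ is not an input, since the outputs together depend on
both inputs. Let $i_1,i_2$ be the two projections. Then $v$ has a behaviour
$s\in\Gen\{i_1,i_2\}$, and $u$ has the behaviour $z=t\sqcup r(s)$, where $t$ is
its label. We may raise that label to $z(\zero,\zero)$. The outputs then have
behaviours in $\Gen\{z\}\cup\{z\}$.

Conversely, suppose that $s,r,t$ are such that $\Gen\{z\}\cup\{z\}$ contains
behaviours as required by Definition~\ref{def:trap}. Realizing them, and raising
the labels of the outputs to $\zero$, gives a trap. (In a crossing, $z$ takes
three different values on $(\zero,\zero),(\zero,\one),(\one,\one)$, so $u$ itself
is not an output.) It thus suffices to try all $\zero,\one,s,r,t$. \qed

\section{Proofs for Section~\ref{sec:upper}}

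\subsubsection*{Proof of Lemma~\ref{lem:define}.}
The test $\varphi_{0,t}$ is a disjunction of conjunctions of tests $A$ and
$\langle r^-\rangle$, one for each set of generators $\cl\{A\}$ and $\rho_r$ whose
join is at least $t$. For the induction step, consider the words
$\varphi_{k,t_0}\,r_1\,\varphi_{k,t_1}\cdots r_n\,\varphi_{k,t_n}$ with
\[t_0\sqcup r_1(t_1\sqcup\dots\sqcup r_n(t_n)\cdots)\ge s.\]
An automaton with states in $\Ty$ evaluates the left-hand side from right to left,
so these words are described by a regular expression $\pi_{k,s}$. Let
$\varphi_{k+1,t}$ be the disjunction of $\bigwedge_{s\in S}\langle\pi_{k,s}\rangle$
over all $S\subseteq\Ty$ with $\bigsqcup S\ge t$. Both properties follow by
induction and monotonicity, the second because $\tau$ is closed. \qed

\subsubsection*{Proof of Lemma~\ref{lem:rank}.}
Prune the tree until deleting any leaf lowers the root value. For a node $v$, let
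$t_v$ be its value. Let $\Pi_v$ be the set of values that $v$ can take when one
leaf strictly below $v$ is deleted. By minimality, all members of $\Pi_v$ are
strictly below $t_v$. Call $(t_v,\Pi_v)$ the \emph{profile} of $v$.

Suppose that a node $v$ and two incomparable descendants $y,z$ all have the same
profile $(t,\Pi)$. Then $\Pi\neq\emptyset$. Keep the paths from $v$ to $y$ and to
$z$, and join the contributions of the subtrees hanging off them to the labels.
Delete everything below $y$ and $z$, and make these two nodes inputs. The
resulting circuit computes a function $X$ with $X(t,t)=t$. The maps
$f=X(\cdot,t)$ and $g=X(t,\cdot)$ send $\Pi$ into $\Pi$, and each is computed by a
path with at least one edge. The labels of the ports of these circuits are below
every member of $\Pi$.

Among the non-empty compositions of $f$ and $g$, choose $e$ that is idempotent on
$\Pi$ and has $|e(\Pi)|$ minimal. Then $efe$ and $ege$ permute $e(\Pi)$. Hence
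$(efe)^m=(ege)^m=e$ on $\Pi$ for some $m\ge1$. Define
\[X'(s,s')=e\Bigl(X\bigl(e(efe)^{m-1}(s),\ e(ege)^{m-1}(s')\bigr)\Bigr).\]
Then $X'(t,t)=t$, and $X'(s,t)=X'(t,s)=e(s)$ for $s\in\Pi$. Take $\one=t$ and any
$\zero\in e(\Pi)$, and raise the labels of the ports to $\zero$. The first edge of
the outermost path for $e$ is a neck. So we have a conjunction trap, a
contradiction.

Hence, in every subtree, the nodes that share the profile of its root lie on one
path from that root. The subtrees hanging off this path contain fewer profiles. By
induction, the rank is at most the number of profiles, which is at most $\kappa$.
\qed

\subsubsection*{Proof of Lemma~\ref{lem:detour}.}
A series composition of copies of $H$ is again a detour, so we may assume that the
function $H$ is idempotent. Let $\zero=d$, and let $\one$ be a minimal fixed point
of $H$ with $\zero<\one\le c$. As the labels are closed, $H(\zero)=\zero$. By
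idempotence and minimality,
\begin{equation}\label{eq:filter}
\zero\le t\le\one\quad\text{implies}\quad H(t)\in\{\zero,\one\}.
\end{equation}

Unfold $H$ from its output into a finite tree, deep enough that the root has value
$\one$ when all copies of the input are labelled $\one$. For a set $J$ of copies
of the input, let $t_J$ be the root value when exactly these are labelled $\one$.
Then $\zero=t_\emptyset\le t_J\le\one$. Choose $J$ minimal with $H(t_J)=\one$. It
is not empty.

Suppose that $|J|\ge2$. Make two members of $J$ inputs, label the others $\one$,
and feed the root into a copy of $H$. The edge at the output of this copy is a
neck. By~\eqref{eq:filter} and the minimality of $J$, this is a conjunction trap.

Suppose that $|J|=1$. Since the labels are closed, the subtrees off the path to
the member of $J$ contribute nothing. So some directed walk $w$ from the output to
the input of $H$ satisfies $H(w(\one))=\one$. Take a shortest one. It is not a
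trail, since trails send $\one$ to $\zero$. Write $w=\alpha e\beta e\gamma$, where
$e$ is an edge. The walks $\alpha$ and $\gamma$ are not empty, because the edges
at the ports cannot be repeated. By~\eqref{eq:filter}, the shorter walk
$w'=\alpha e\gamma$ has $H(w'(\one))=\zero$.

Build a circuit around one copy $r(u,v)$ of $e$, with labels taken from $H$.
Starting at $v$, attach fresh paths that copy $\beta e\gamma$ and $\gamma$. They
end in inputs 1 and 2. Ending at $u$, attach fresh paths that copy $\alpha$ and
$\alpha e\beta$. Feed their first nodes into two copies of $H$, whose outputs are
outputs 1 and 2. The copy of $e$ is a neck.

Without the two final copies of $H$, the circuit maps homomorphically into $H$.
Hence $X_1(\one,\one)$ and $X_2(\one,\one)$ are at most $H(H(\one))=\one$. For
$i=1,2$, input $i$ is connected to output $i$ through a copy of $w$ and a copy of
$H$. Hence $X_1(\one,\one)=X_2(\zero,\one)=X_2(\one,\one)=\one$. Since the labels
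are closed, a path whose input is $\zero$ contributes nothing. Hence
$X_1(\zero,\zero)=X_2(\zero,\zero)=\zero$ and
$X_1(\zero,\one)=H(w'(\one))=\zero$. This is a crossing trap. \qed

\subsubsection*{Derivation trees.}
For a node $u$ of a typed graph $G$, we define a typed tree $E_k(u)$. Its nodes
are copies of nodes of $G$ and carry their labels. The tree $E_0(u)$ is a single
copy of $u$. For $E_{k+1}(u)$, copy out every directed trail from $u$ as a path,
identify the first nodes of these paths, and identify each copy of a node $v$ with
the root of a fresh $E_k(v)$. By induction, the root of $E_k(u)$ has value
$P^k(u)$. Moreover, every copy of $v$ in it has value at most $P^k(v)$, because a
suffix of a trail is a trail.

\subsubsection*{Proof of Lemma~\ref{lem:rounds}.}
For $g=0$ take $N_0=0$. The hypothesis gives $P^1=\lambda$, so $\lambda=\tau$.
For $g>0$, put
\[N=N_{g-1},\qquad\Delta=(N+3)(|\Ty|^2+2),\qquad N_g=\kappa(\Delta+1).\]
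Let $G$ satisfy the hypothesis, and write $U=P^{N_g+1}$. We will apply the
induction hypothesis to subgraphs of $G$ that are relabelled by some $P^k$. Round
$i$ of such a subgraph is bounded by $P^{k+i}$.

\smallskip\noindent\emph{Claim.} Let $k+\Delta\le N_g$, and let
$u_0r_1u_1\dots r_nu_n$ be a directed walk. Let $x_0,\dots,x_n$ be types with
$x_p\le U(u_p)$ for all $p$, and with
\[x_n\le P^k(u_n),\qquad x_p\le P^k(u_p)\sqcup r_{p+1}(x_{p+1})\quad(p<n).\]
Then $x_0\le P^{k+\Delta}(u_0)$.

\smallskip
The claim implies the lemma as follows. Prune $E_{N_g+1}(u)$ by
Lemma~\ref{lem:rank}. The root keeps the value $U(u)$, and all values remain
bounded by $U$. We show by induction on $i\le\kappa$ that a subtree of rank at
most $i$, rooted at a copy of $v$, has root value at most $P^{i(\Delta+1)}(v)$.
The subtrees hanging off its main path have rank at most $i-1$. Their
contributions to the path are therefore bounded by $P^k$, where
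$k=(i-1)(\Delta+1)+1$. Now apply the claim to the values along the path. We
conclude that $U=P^{N_g}$, and so $P^{N_g}=\tau$. It remains to prove the claim.

\smallskip\noindent\emph{Step 1: a closed labelling.}
Let $Z$ be the set of nodes $u$ with $|P^{k+N+1}(u)|=\ell+g$. On $Z$ we have
$P^{k+N+1}=U$. Consider $G-Z$ with the labels $P^k$. Its labels have height at
least $\ell$, and its round $N+1$ has heights at most $\ell+g-1$. By the induction
hypothesis, its closure $D$ satisfies
\[P^k\le D\le P^{k+N}\quad\text{on }G-Z.\]
If the walk avoids $Z$, then $x_0\le D(u_0)$ and we are done. We are also done if
$u_0\in Z$. Otherwise, let $u_{p_0+1}$ be the first node of the walk in $Z$. Then
$x_{p_0}\le P^{k+N+2}(u_{p_0})$.

\smallskip\noindent\emph{Step 2: checkpoints.}
Let $k_j=k+N+2+j(N+3)$. We construct positions $p_0>p_1>\cdots$ and types $c_j$
such that, with $d_j=D(u_{p_j})$,
\begin{equation}\label{eq:inv}
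d_j\sqcup x_{p_j}\le c_j\le P^{k_j}(u_{p_j}).
\end{equation}
We start with $c_0=d_0\sqcup x_{p_0}$. We only consider $j\le|\Ty|^2$, so
$k_{j+1}\le k+\Delta$, and all rounds mentioned below are bounded by $U$.

If $p_j=0$, the claim follows from~\eqref{eq:inv}. If $c_j=d_j$, it follows
because $D$ is closed, which gives $x_0\le D(u_0)$. Otherwise, let $p_{j+1}$ be
the largest $p<p_j$ with $P^{k_j+2}(u_p)=D(u_p)$, or $-1$ if there is none. Put
\[S=\{u_p\mid p_{j+1}<p<p_j\}.\]
On $S$ we have $P^{k_j+2}>D\ge\lambda$. So the induced subgraph $G[S]$ with the
labels $P^{k_j+2}$ has labels of height at least $\ell+1$, and its round $N+1$ has
heights at most $(\ell+1)+(g-1)$. By the induction hypothesis, its closure $C$
satisfies $C\le P^{k_j+N+2}$. Moreover, \eqref{eq:inv} gives
\begin{equation}\label{eq:entry}
r_{p_j}(c_j)\le P^{k_j+1}(u_{p_j-1}).
\end{equation}
Hence $x_p\le C(u_p)$ for $p_{j+1}<p<p_j$. If $p_{j+1}=-1$, this proves the claim.

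Otherwise, form a circuit $H_j$ from $G[S]$ with the labels $D$. Add a fresh
output labelled $d_{j+1}$ and a fresh input labelled $d_j$. Connect them by copies
of the first and the last edge of the walk between the positions $p_{j+1}$ and
$p_j$. (If $S=\emptyset$, there is a single edge.) The labels of $H_j$ are closed.
Put $c_{j+1}=H_j(c_j)$. The walk shows that $c_{j+1}\ge x_{p_{j+1}}$.
By~\eqref{eq:entry}, on the argument $c_j$ the values on $S$ are bounded by $C$.
So $c_{j+1}\le P^{k_j+N+3}(u_{p_{j+1}})$, and~\eqref{eq:inv} holds for $j+1$.

Let $w$ be a directed trail from the output to the input of $H_j$. Without its
last edge, it is a copy of a trail of $G$, because $u_{p_{j+1}}\notin S$.
By~\eqref{eq:entry} and the choice of $p_{j+1}$,
\begin{equation}\label{eq:dead}
w(c_j)\le P^{k_j+2}(u_{p_{j+1}})=d_{j+1}.
\end{equation}

\noindent\emph{Step 3: a detour.}
Suppose that the claim has not been established for any $j\le|\Ty|^2$. Then there
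are $i<j\le|\Ty|^2$ with $(d_i,c_i)=(d_j,c_j)$ and $d_i<c_i$. The series
composition $H=H_{j-1}\circ\dots\circ H_i$ has closed labels and satisfies
$H(c_i)=c_i$. A directed trail from its output to its input passes through the
components in turn. By~\eqref{eq:dead}, its part in $H_i$ sends $c_i$ to
$d_{i+1}$. The remaining part sends $d_{i+1}$ to $d_j=d_i$, as the labels are
closed. So $H$ is a detour, and Lemma~\ref{lem:detour} yields a trap, a
contradiction. \qed

\subsubsection*{Proof of Theorem~\ref{thm:upper}.}
Lemma~\ref{lem:rounds} with $\ell=0$ and $g=|\Ty|$ gives $P^N=\tau$. By
Lemmas~\ref{lem:types} and~\ref{lem:define}, the test is a rewriting under trail
semantics. Under walk semantics it is sound by Lemma~\ref{lem:define}. It is also
complete, because it is positive and every trail is a walk. \qed

\section{Proofs for Section~\ref{sec:lower}}

\subsubsection*{Proof of Theorem~\ref{thm:lower}.}
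Fix a trap. A \emph{switch} is a circuit with one input and one output, both
labelled $\zero$. It is \emph{on} if it is the identity on $\{\zero,\one\}$, and
\emph{off} if it sends both types to $\zero$.

\smallskip\noindent\emph{Step 1: formulas as graphs.}
The trap yields a switch $W$ that is on and has a neck: take $X_1(\cdot,\one)$ for
a conjunction and $X_2(\zero,\cdot)$ for a crossing. Deleting the neck gives a
switch $W^-$ that is off.

Let $S_1,S_2$ be switches, each on or off. We combine them into a switch that is
on if both are on, and off otherwise. For a conjunction trap, identify the inputs
of $S_1$ and $S_2$ and feed their outputs into the trap. For a crossing trap, take
two copies $X,Y$ and connect them as follows, where the arrows show the flow of
information:
\begin{gather*}
\text{input}=Y.\mathit{in}_2,\qquad
Y.\mathit{out}_2\to S_2\to X.\mathit{in}_2,\qquad
X.\mathit{out}_2= Y.\mathit{in}_1,\\
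Y.\mathit{out}_1\to S_1\to X.\mathit{in}_1,\qquad
X.\mathit{out}_1=\text{output}.
\end{gather*}
The values at the ports are the least solution of the equations given by the
components. On the argument $\zero$, all ports have the value $\zero$. On the
argument $\one$, no port exceeds $\one$, and there are three cases.
\begin{itemize}
\item If $S_2$ is off, there is a solution in which $Y$ receives $(\zero,\one)$
and $X$ receives $(\zero,\zero)$. The output is $\zero$.
\item If $S_2$ is on and $S_1$ is off, there is a solution in which $Y$ receives
$(\one,\one)$ and $X$ receives $(\zero,\one)$. The output is $\zero$.
\item If both are on, then $\one$ reaches $Y.\mathit{out}_2$, $X.\mathit{out}_2$,
$Y.\mathit{out}_1$ and $X.\mathit{out}_1$ in turn.
\end{itemize}
For either kind of trap, let $\Both(S_1,S_2)$ be this combination placed between
two copies of $W$. Write $\parallel$ for parallel composition, which identifies
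the two inputs and the two outputs and computes the join. For $b\in\{0,1\}$ define
\begin{gather*}
C_0^1=W\circ W\circ W,\qquad C_0^0=W\circ W^-\circ W,\\
C_{n+1}^b=W\circ\bigl(\Both(C_n^b,C_n^1)\parallel\Both(C_n^{1-b},C_n^0)\bigr)\circ W.
\end{gather*}
By induction, $C_n^1$ is on and $C_n^0$ is off.

Fix $k$. Label the input of $C^b_{3k}$ with $\one$. Feed its output into a path
that computes a context making $\one$ accepting but not $\zero$, and let $o$ be
the first node of this path. Lemma~\ref{lem:types} turns the result into an ABox
$\A^b$. The node $o$ is an answer to $Q$ over $\A^1$ but not over $\A^0$.

Restoring the deleted necks turns both ABoxes into the same ABox, the
\emph{frame}. A \emph{cell of level $n$} is the part of a copy of $C^0_n$ or
$C^1_n$ that lies strictly between the necks of its two outer copies of $W$,
including the attached trees. It is joined to the rest of the frame by exactly two
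edges, and it does not contain $o$. A cell of level $n+1$ has four subcells of
level $n$. Exchanging its two parallel branches is an automorphism of the frame.
The \emph{symmetries} of a cell are generated by these exchanges, in the cell
itself and in the cells inside it. They fix everything outside the cell.

A \emph{variant} is an image of $\A^0$ or $\A^1$ under symmetries. In a variant,
every cell of level $n$ is, up to a symmetry of that cell, filled as in $C^0_n$ or
as in $C^1_n$. We call the superscript its \emph{bit}. Two subcells that are
swapped by an exchange always have opposite bits.

\smallskip\noindent\emph{Step 2: a trail with no end in a cell meets at most one
of its subcells.}
Consider a region that consists of two \emph{sides} and two \emph{subregions},
with the following properties. Each side is joined to the outside by one edge,
each subregion is joined to each side by one edge, and no other edges connect
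these four parts to each other or to the outside. A trail with no end in the
region either avoids it or passes through it once, entering at one side and
leaving at the other. In the latter case it changes sides an odd number of times.
Each visit to a subregion changes sides and uses up both edges of that subregion.
So the trail visits exactly one subregion.

A cell of positive level is such a region. Its subregions are the parts of its two
branches between the necks of their outer copies of $W$. So the trail meets at
most one of them. Inside each lies another such region, whose subregions are the
two subcells of that branch. For a conjunction, it is bounded by the neck of the
trap and the neck of the copy of $W$ on the input side. For a crossing, it is
bounded by the necks of $X$ and $Y$. Applying the observation again proves the
statement.

\smallskip\noindent\emph{Step 3: hiding a difference.}
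The \emph{weight} of a trail $p$ in a cell is $0$ if $p$ avoids the cell, and
otherwise one plus the number of ends of $p$ in it. It is at most $3$. We prove
the following by induction on $j$.

\begin{quote}
Take two variants, a trail $p$ of the frame, and a cell of level $n\ge j$ in which
$p$ has weight at most $j$. Then one can apply a symmetry of the cell to the
second variant so that, within the cell, the variants differ only inside cells of
level $n-j$ that $p$ avoids.
\end{quote}

For $j=0$ there is nothing to prove. For $j>0$, choose a subcell in which $p$ has
maximal weight. In the other three, its weight is at most $j-1$. If $p$ has no end
in the cell, this is Step~2. Otherwise it holds because two subcells cannot both
contain all the ends that $p$ has in the cell. Exchange the branches of the second
variant, if necessary, so that the chosen subcell has the same bit in both
variants. A symmetry of that subcell then makes the variants identical on it.
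Apply the induction hypothesis to the other three subcells.

\smallskip\noindent\emph{Step 4: indistinguishability.}
Suppose that two variants differ only inside cells of level $3m$ that are avoided
by the trails $\vec p$. We show by induction on $m$ that they satisfy the same
$\TL$ formulas of quantifier depth at most $m$, for the parameters $\vec p$ and
any numbers. The sub-ABoxes induced by $\vec p$ coincide, which settles atomic
formulas. Boolean connectives and number quantifiers are immediate. Let $p$ be a
trail in one of the variants. Apply Step~3 with $j=3$ in every cell of level $3m$
where the variants differ, modifying the other variant. This replaces that variant
by an isomorphic one and fixes $\vec p$. Now the variants differ only inside cells
of level $3(m-1)$ that are avoided by $\vec p$ and by $p$. In particular, $p$ is a
trail in both, and the induction hypothesis applies.

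Thus no formula of quantifier depth $k$ distinguishes $(\A^0,o)$ from $(\A^1,o)$.
As $k$ was arbitrary, $Q$ has no rewriting in $\TL$. \qed

\section{Proofs for Section~\ref{sec:nav}}

\subsubsection*{Proof of Theorem~\ref{thm:rpq}.}
Let $Q=(\T,\Sigma,\pi(x,y))$, and take an automaton for $\pi$ with initial state
$s_0$. Introduce fresh concept names $F$ and $B_s$, one for each state $s$. Extend
$\T$ to $\T'$ by the following axioms:
\begin{itemize}
\item $F\ISA B_s$ for each final state $s$;
\item $\exists r.B_{s'}\ISA B_s$ for each transition $(s,r,s')$;
\item $A\sqcap B_{s'}\ISA B_s$ for each test transition $(s,A,s')$.
\end{itemize}
Let $Q'=(\T',\Sigma\cup\{F\},B_{s_0}(x))$. Expand the universal model of $\T$ and
an ABox by the least interpretation of the names $B_s$ that satisfies the new
axioms. This shows:
\begin{quote}
$(*)$\quad $u$ is an answer to $Q'$ iff there is a node $v$ with an assertion
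$F(v)$ such that $(u,v)$ is an answer to $Q$.
\end{quote}
A $\TL$ rewriting of $Q$ would therefore give one of $Q'$. So if $Q'$ has a trap,
then $Q$ has no rewriting in $\TL$. By Proposition~\ref{prop:decide}, we can check
for a trap in exponential time.

Suppose that $Q'$ has no trap, and take $N\ge1$ from Theorem~\ref{thm:upper}. All
types below are those of $Q'$. Let $L$ be the regular language of words
$\varphi_{N,t_0}r_1\cdots r_n\varphi_{N,t_n}$ such that
\[t_0\sqcup r_1\bigl(t_1\sqcup\dots\sqcup r_n(t_n\sqcup\cl\{F\})\cdots\bigr)\]
is accepting. Let $\A$ be a $\Sigma$-ABox. If a walk from $u$ to $v$ in $\A$
matches $L$, with the tests read under either semantics, then $u$ is an answer to
$Q'$ over $\A\cup\{F(v)\}$. By $(*)$, the pair $(u,v)$ is an answer to $Q$.

Conversely, let $(u,v)$ be an answer to $Q$ over $\A$. The tree $E_N(u)$ for
$\A\cup\{F(v)\}$ has an accepting root value. Turn it into an ABox $\mathcal E$
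with the same values: give each node the concept assertions of its original, and a
fresh predecessor for each incoming edge of its original. By $(*)$, there is a
copy $v'$ of $v$ such that the root and $v'$ form an answer to $Q$ over
$\mathcal E$. So the root stays accepting if we delete all assertions for $F$
except $F(v')$. With no such assertion, the tree is $E_N(u)$ for $\A$, and its
values are bounded by $P^N$ for $\A$. Hence the path from the root to $v'$ is a
copy of a walk in $\A$ that matches $L$, with the tests read under trail
semantics. By the construction of $E_N(u)$, this walk is a concatenation of $N$
trails, some possibly empty.

Finally, take an automaton for $L$. For each sequence of states $q_0,\dots,q_N$
from an initial to a final state, form the conjunction of $N$ patterns in which
the $i$th describes the words leading from $q_{i-1}$ to $q_i$. The union of these
conjunctions is the required rewriting. \qed

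\subsubsection*{Proof of Corollary~\ref{cor:rpq}.}
Suppose that $\pi$ is definable in $\TL$. Apply the preceding proof with
$\T=\emptyset$ and with $\Sigma$ the set of symbols in $\pi$. Then $Q'$ has no
trap. The only directed walk from the root to $v'$ in $\mathcal E$ is the tree
path, so this path matches $\pi$. Its image in $\A$ is a concatenation of at most
$N$ trails. Conversely, given a bound $k$, splitting an automaton for $\pi$ at
$k-1$ intermediate states yields a definition in $\TL$. \qed

\end{document}
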